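**Brief paper**

Claude

*Autonomous unpublished manuscript*

# Minimal policy menus for hierarchical Markov decision processes

### Abstract

We ask how far the list of $T$-horizon lower level policies of a hierarchical Markov decision process can be pruned. The pruning may use only the lower level model, and must preserve exact optimality under every higher level with costs in $[0,1]$ and given discount factors. For a fixed model with $n$ states and $m$ actions per state, the full list grows by the factor $m^n$ with each unit of $T$. We show that the worst-case asymptotic growth factor of the shortest list is $\Theta(m^{n/2})$ for $n=4$ and for every $n\ge6$. For $n=2,3,5$ it is $1$, $\Theta(m)$ and $\Theta(m^2)$, respectively. The constants depend on $n$ and, when $n=5$, on the lower level discount factor. We also give two-action models that admit only trivial pruning. Finally, for two actions, $n\ge4$ and continuation costs in $[0,1]$, we find the worst-case order of the logarithm of the list length when $T\ge6$ and a small error is allowed.

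*Keywords:* Hierarchical decision making; Markov decision processes; Policy caches; Dynamic programming; Lower bounds

## 1. Introduction

Hierarchical Markov decision processes (MDPs) describe systems in which slow decisions, such as buying machines, set the conditions for fast ones, such as allocating them. In Chang, Fard, Marcus, and Shayman (2003), the higher level (HL) moves once per period of $T$ instants and the lower level (LL) moves at every instant. The optimality equation treats an entire $T$-horizon LL policy, or $T$-segment, as one action. In Bhatnagar and Panigrahi (2006), an actor-critic algorithm is built on this equation. It maintains a probability for each $T$-segment, and with $n$ LL states and $m$ actions there are $m^{nT}$ of these. The approximation algorithms of that paper avoid the enumeration, but they assume that the LL policy has no effect on the state in which the next period starts.

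Without this assumption, the natural remedy is to discard the segments that no higher level could need. In Hauskrecht, Meuleau, Kaelbling, Dean, and Boutilier (1998), approximate lists of this kind are obtained, for regions of an MDP, from a grid of boundary values. In Parr (1998), they are called policy caches and are constructed by linear programming. It is remarked there that a cache might have to be exponentially large in the number of states. In Wu and He (2020), extreme points generated by open-loop matrix products are counted. Their number grows at most linearly for a pair of $2\times2$ stochastic matrices, while optimizing over such products is NP-hard in variable dimension. In Montúfar, Ren, and Zhang (2022), the maximum number of linear pieces of a maxout layer is found. A Bellman operator is such a layer up to signs, but the bound is then $m^n$ per stage and gives no saving.

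We determine, for every $n\ge2$, the order in $m$ of the worst-case growth factor that remains after the best exact pruning. Theorem 1 shows that it is $m^{\beta(n)}$, with the following exponents.

| $n$ | 2 | 3 | 4 | 5 | $n\ge6$ |
|---|---|---|---|---|---|
| $\beta(n)$ | 0 | 1 | 2 | 2 | $n/2$ |

Thus, for large $m$, pruning always reduces the growth factor to about its square root. More can be guaranteed only for two, three or five states. Three states and two actions already force exponential growth in $T$. Each lower bound comes from one time-homogeneous model that serves for all $T$. We know of no earlier determination of these rates. They concern lists prepared from the LL model alone, and are not running time bounds for a single known hierarchical MDP.

Several of our tools are borrowed. Repeated folding is used for neural networks in Montúfar, Pascanu, Cho, and Bengio (2014). Our pairing of states resembles the products of polygons in Amenta and Ziegler (1999). The conversion of signed matrices into stochastic ones goes back to Turakainen (1969). The localization used for five states follows an idea in Buzzi (2001), and Kruglikov and Rypdal (2006) show that a piecewise affine contraction can have positive entropy. The main additional steps here are a construction that gains half a power of $m$ from an unpaired state when $n\ge7$, and a count showing that this is impossible when $n=3$ or $5$.

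Section 2 contains the framework, the constructions and the analysis of exact pruning. Section 3 gives an explicit example and treats approximate pruning.

## 2. Framework and minimal menus

Fix discount factors $\alpha\in(0,1]$ and $\gamma\in(0,1)$. Let $n,m,T\ge2$ and $h=T-1$. An *LL model* has states $1,\dots,n$, at most $m$ actions in each state, costs $R(i,a)\in[0,1]$ and transition probability vectors $p(i,a)$. A *rule* $\mu$ selects an action in each state, and $P_\mu$ is its transition matrix. A *segment* is a list of rules $d=(\mu_0,\dots,\mu_h)$. For $w\in\mathbb R^n$, put

$$J_d(i,w)=E\Big[\sum_{t=0}^{h}\alpha^tR(i_t,\mu_t(i_t))+w(i_h)\ \Big|\ i_0=i\Big].$$

A hierarchical MDP attaches to each HL state-action pair $(x^u,a^u)$ an LL model, a cost $K(x^u,a^u)\in[0,1]$, an HL transition law $p^u$, and a kernel $\rho$ that reinitializes the LL state. Eq. (1) of Bhatnagar and Panigrahi (2006) can be written as

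$$V^\star(x^u,i)=\min_{a^u}\Big[K(x^u,a^u)+\min_dJ_d(i,w)\Big],\tag{1}$$

where the *continuation cost* of the pair is

$$w(j)=\gamma\sum_{y^u,j'}p^u(y^u\mid x^u,a^u)\,\rho(j'\mid j)\,V^\star(y^u,j').$$

A *host* of an LL model $\mathcal L$ is a finite hierarchical MDP in which some pair has the model $\mathcal L$. A set of segments, or *menu*, is *sufficient* if, in every host, restricting the inner minimum for that pair to the menu leaves $V^\star$ unchanged. The choice from the menu may depend on the initial state $i$. Let $N_T(\mathcal L)$ be the least size of a sufficient menu, and define

$$G(n,m)=\sup_{\mathcal L}\ \limsup_{T\to\infty}N_T(\mathcal L)^{1/T}.$$

The *operator* of an LL model is

$$(Fv)_i=\min_a\,[R(i,a)+\alpha\,p(i,a)\cdot v].$$

It is monotone and nonexpansive in the maximum norm. Adding a multiple of $\mathbf 1=(1,\dots,1)$ to $v$ does not change the minimizers.

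Given operators $F_0,\dots,F_{\ell-1}$ and a vector $v$, put $v^0=v$ and $v^{t+1}=F_tv^t$. Unless stated otherwise, all $F_t$ equal $F$. A sequence of rules $\sigma=(\sigma_0,\dots,\sigma_{\ell-1})$ is *greedy at* $v$ if each $\sigma_t$ attains all the minima in $F_tv^t$. It is *strict* if, for some $v$, it is greedy and all these minimizers are unique.

The *cell* $C(\sigma)$ is the set of vectors at which $\sigma$ is greedy. It is a closed polyhedron. Indeed, let $A_t$ be the composition of the affine pieces selected by $\sigma_0,\dots,\sigma_{t-1}$. Then $C(\sigma)$ is defined by the linear inequalities saying that $\sigma_t$ is minimizing at $A_tv$, for each $t$. A set of sequences *covers* a subset of $\mathbb R^n$ if their cells do.

**Lemma 1.** *(a) Let $L_T=1+\alpha^{-h}(T+1)/(1-\gamma)$. If $N$ sequences of length $h$ cover $[0,L_T]^n$, then $N_T\le N$.*

*(b) Suppose that $R=0$ and all transition probabilities are positive. Let $\sigma$ be strict, of length $\ell\le h$, and let $i$ be a state. Every sufficient menu contains a segment with $\mu_{h-1-t}=\sigma_t$ for all $t<\min(\ell,h-1)$ and, if $\ell=h$, with $\mu_0(i)=\sigma_{h-1}(i)$.*

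**Proof.** Put $v=\min_aR(\cdot,a)+\alpha^{-h}w$. Backward induction gives $\min_dJ_d(\cdot,w)=F^hv$. The minimum is attained by playing in reverse order a sequence greedy at $v$, followed by a rule $\mu_h$ that minimizes $R$.

(a) In every host, $0\le V^\star\le(T+1)/(1-\gamma)$, so $v\in[0,L_T]^n$. Hence $V^\star$ still solves (1) after restriction to the $N$ corresponding segments. The restricted equation has a unique solution by contraction.

(b) Since $R=0$, minimizers are unchanged by positive scaling of $v$. We may therefore take the vector witnessing strictness to be $\alpha^{-h}w$ with $w\in[0,\gamma]^n$.

Consider a host with three HL states visited in order, one HL action, $K=0$ and $\rho$ the identity. The first HL state has the given model. In the second, the LL state is frozen and state $j$ costs $w(j)/(\gamma\sum_{t=0}^h\alpha^t)$ per instant. The third is absorbing and free of cost. The continuation cost of the first HL state is then $w$, so the menu must contain a minimizer of $J_d(i,w)$.

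Under any segment, every state has positive probability at times $1,\dots,h-1$. A departure from a unique minimizing action at one of these times, or in state $i$ at time $0$, strictly increases $J_d(i,w)$. □

Our examples are specified by maps $\Phi_i(v)=\min_a\lambda_{ia}\cdot v$ with $\lambda_{ia}\cdot\mathbf 1=0$. Given such a map, set

$$R=0,\qquad p(i,a)=\tfrac1n\mathbf 1+\eta\lambda_{ia},\tag{2}$$

where $\eta>0$ is small enough to make all entries positive. By induction, $F^tv-(\alpha\eta)^t\Phi^t(v)$ is a multiple of $\mathbf 1$. Thus $F$ and $\Phi$ select the same actions along their orbits.

*Construction (A): two actions*

For $n\ge3$, let $\Phi_{n-1}=0$, $\Phi_n=v_n-v_{n-1}$ and

$$\Phi_i=2\min\{v_i-v_{n-1},\ v_n-v_i\},\qquad i\le n-2.$$

*Construction (B): $m$ actions*

Let $O_r$ and $E_r$ be the sets of odd and even integers in $\{1,\dots,r\}$. For a finite set $A$, define

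$$\varphi_A(Y,S)=\min_{a\in A}(a^2S-2aY),\qquad \varphi_A(z)=\varphi_A(z,1)=\operatorname{dist}(z,A)^2-z^2.$$

For $n\ge3$, put $k=\lfloor n/2\rfloor$ and $M=4m$, and let $B$ be a large integer. Use the linear forms

$$S=v_3-v_1,\qquad Y_j=BM(v_{2j}-v_{2j-1}),\quad 1\le j\le k.$$

For odd $n\ge7$, also use $X=v_n-v_1$ and $U=v_5-v_1$. All these forms vanish on $\mathbf 1$. They are linearly independent, because the pairs of indices involved are the edges of a forest. Set

$$\Phi_{2j-1}=\varphi_{O_{2m}}(Y_j,S)+b_j,\qquad \Phi_{2j}=\varphi_{E_{2m}}(Y_j,S)+b_j.$$

Here $b_2=BS$ if $n\ge4$, $b_3=BX$ if $n\ge7$ is odd, and all other $b_j$ are zero. For odd $n$, one state remains. Put $\Phi_n=BS$ if $n=3$, $\Phi_n=0$ if $n=5$, and otherwise

$$\Phi_n=B\min\big\{\varphi_{O_m}(X,S)-MS,\ \ M\big(\varphi_{E_m}(U,S)-X-MS\big)\big\}.$$

Every coordinate is a minimum of at most $m$ linear forms.

In this construction, the difference within each pair of states folds one variable. The common value of the first pair serves as an origin, that of the second carries the scale, and that of the third stores $X$ for one step. This storage lets the unpaired state do the work of a pair in two steps.

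### 2.1. Lower bounds

**Proposition 1.** *For Construction (A), $N_T=2^{(n-2)(T-2)+1}$. This is the largest possible value for a model with two actions in $n-2$ states and one action in the other two.*

**Proof.** For any such model, take all choices of $\mu_1,\dots,\mu_{h-1}$ and a fixed $\mu_h$ minimizing $R$. Let $\mu_0$ use the first action in all controlled states, or the second in all of them. Only $\mu_0(i)$ matters from state $i$, so this menu is sufficient. It has the stated size.

Let $\tau(z)=\min(2z,2-2z)$. In Construction (A),

$$\Phi(z_1,\dots,z_{n-2},0,1)=(\tau(z_1),\dots,\tau(z_{n-2}),0,1).$$

The two actions are uniquely minimizing on $(0,\frac12)$ and $(\frac12,1)$, respectively, and $\tau$ maps each interval onto $(0,1)$. Taking inverse images in each coordinate shows that every sequence of rules is strict. Now apply Lemma 1(b) with $i=1$. □

**Proposition 2.** *Let $\nu=(2m-1)^{2k}(m-1)$ for odd $n\ge7$, and $\nu=(2m-1)^{2k}$ for all other $n\ge3$. If $B$ is large enough in terms of $n$ and $m$, Construction (B) has $N_T\ge\nu^{\lfloor(T-2)/2\rfloor}$ for all $T$.*

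**Proof.** Put $Z_r=\varphi_{E_r}-\varphi_{O_r}$, and call the intervals $(a,a+1)$, $a=1,\dots,r-1$, its *laps*. On such a lap, the two minimizers are unique and are $a$ and $a+1$ in some order. Moreover, $Z_r(z)=\pm(2(z-a)-1)$ there. So $Z_r$ maps each lap affinely onto $(-1,1)$.

When $S>0$, write $z_j=Y_j/S$, $x=X/S$ and $u=U/S$. Statements about $x$ and $u$ apply only to odd $n\ge7$. With primes denoting values at $\Phi(v)$, we have

$$\frac{S'}S=B+O(1),\quad \frac{Y_j'}S=BMZ_{2m}(z_j),\quad \frac{X'}S=B\psi(x,u)+O(1),\quad \frac{U'}S=Bx+O(1),$$

where

$$\psi(x,u)=\min\{\varphi_{O_m}(x)-M,\ M(\varphi_{E_m}(u)-x-M)\}.$$

The $O(1)$ terms are continuous functions of the $z_j$ alone and do not involve $B$. On bounded sets, therefore, $S'>0$ for large $B$, and the normalized map converges uniformly to

$$z_j'=MZ_{2m}(z_j),\qquad x'=\psi(x,u),\qquad u'=x.\tag{3}$$

We first follow (3) for two steps from $x\in[1,m]$ and $u\le-M$. Here $\varphi_{O_m}(x)\le1-2x\le-1$ and $\varphi_{E_m}(u)\ge4M$. The first term of $\psi$ is thus negative and the second positive, so

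$$x'=\varphi_{O_m}(x)-M\le-M-1.$$

At the next step, the first term is at least $1+2(M+1)-M>M$, while the second equals $MZ_m(x)\le M$. Hence

$$x''=MZ_m(x),\qquad u''\le-M-1.\tag{4}$$

If $x$ lies in a lap, state $n$ selects first its odd endpoint and then its even endpoint.

Let $I=[0,2m+1]$. This interval contains every lap and lies in $(-M,M)$. For each ordered pair of laps of $Z_{2m}$, there is therefore a closed interval inside the first lap that $MZ_{2m}$ sends into the second, and that its second iterate sends affinely onto $I$. Likewise, each lap of $Z_m$ contains a closed interval that $MZ_m$ sends affinely onto $I$.

Products of these intervals give $\nu$ boxes in the coordinates $\zeta=(z_1,\dots,z_k,x)$. All of them lie in the cube $Q_0$ with sides $[1,2m]$. On each box $Q$, the limiting two-step map $\Psi_\infty$ is an affine bijection onto the cube with sides $I$. The two rules used on $Q$ are uniquely minimizing, and different boxes give different pairs of rules.

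Now let $B$ be finite and $u\le-M$. The first step selects the same rule as in the limit, and its output does not depend on $u$. So the two-step map $\Psi_B$ is a continuous function of $\zeta\in Q$ alone. By compactness and (4), we can choose $B$ so that, on every box:

- $S$ stays positive;
- the second step has the same unique minimizers as in the limit;
- $u''\le-M$;
- $\|\Psi_B-\Psi_\infty\|_\infty\le1$.

For $\xi\in Q_0$, the continuous map

$$\zeta\mapsto\Psi_\infty^{-1}\big(\xi+\Psi_\infty(\zeta)-\Psi_B(\zeta)\big)$$

sends $Q$ into itself. By Brouwer's theorem it has a fixed point, at which $\Psi_B(\zeta)=\xi$. Thus the image of each box contains every box, and any list of $j$ boxes is visited in order by some orbit. Since the forms are independent, the initial point of this orbit is realized by a vector $v$ with $S=1$ and $u=-M$. We obtain $\nu^j$ strict sequences of length $2j$, and Lemma 1(b) completes the proof. □

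### 2.2. The general upper bound

Call an operator *regular* if every $P_\mu$ is invertible and distinct actions in a state have distinct transition vectors. For regular operators, each inequality defining a cell is nonconstant. The interior of $C(\sigma)$ is then exactly the set where $\sigma$ is greedy with unique minimizers.

**Lemma 2.** *Fix the action sets and costs of $F_0,\dots,F_{\ell-1}$. Suppose that there are at most $N$ strict sequences whenever these operators are regular. Then, for all transition probabilities, $\mathbb R^n$ has a cover of size at most $N$.*

**Proof.** In the regular case, ties occur only for $v$ in finitely many hyperplanes. The cells of the strict sequences thus have a dense and closed union, so they cover $\mathbb R^n$.

Regular operators are dense, since $\det P_\mu$ is a polynomial that is nonzero at the identity matrix. Approximate the given operators by regular ones, and pass to a subsequence along which the cover is the same. For each $v$, some member of this cover is greedy at $v$ for infinitely many approximants. Its defining inequalities pass to the limit. □

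We use the upper bound theorem of McMullen (1970) in the following form. A $q$-dimensional polytope with at most $r$ facets has at most $\binom qj f(r,q)$ faces of dimension $j$, where

$$f(r,q)=\binom{r-\lceil q/2\rceil}{\lfloor q/2\rfloor}+\binom{r-\lfloor q/2\rfloor-1}{\lceil q/2\rceil-1}.\tag{5}$$

Indeed, the dual cyclic polytope maximizes all face numbers, is simple, and has $f(r,q)$ vertices.

**Proposition 3.** *Every LL model satisfies $N_T\le2(nT)^n(2em)^{nT/2}$.*

**Proof.** By Lemmas 1 and 2, it suffices to count the strict sequences of length $h$ for regular $F_0,\dots,F_{h-1}$. Choose a witnessing orbit for each. Put $q=nT$, and consider

$$\{(v^0,\dots,v^h)\in\mathbb R^q:\ v^{t+1}\le F_tv^t\ \text{ for } t<h\}.$$

This full-dimensional polyhedron is given by at most $nmh$ linear inequalities. Confine $v^0$ to a large simplex and bound the sum of all coordinates from below, so that the chosen orbits satisfy the new inequalities strictly. By monotonicity, the result is a polytope. It has at most $nmh+n+2\le mq$ facets.

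At the orbit chosen for $\sigma$, exactly the $nh$ inequalities selected by $\sigma$ are tight. These equations determine $v^1,\dots,v^h$ from $v^0$. Hence the orbit lies in the relative interior of an $n$-dimensional face, and distinct sequences give distinct faces. Their number is at most

$$\binom qn f(mq,q)\le2q^n\binom{mq}{\lfloor q/2\rfloor}\le2q^n(2em)^{q/2}.\qquad\square$$

### 2.3. Analysis of two, three and five states

**Proposition 4.** *If $n=2$, then $N_T\le T^{O(m)}$.*

**Proof.** The minimizers depend only on $\delta=v_1-v_2$. Split the line into at most $2m-1$ intervals, with one minimizing rule fixed on each. The operator induces a continuous map $\delta\mapsto\theta(\delta)$ that is affine on these intervals, with slopes in $[-1,1]$.

If $\theta$ has no fixed point, all orbits move in the same direction. A sequence of rules is then determined by the number of steps spent in each interval.

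Otherwise, let $\delta^*$ be a fixed point and write $\delta=\delta^*\pm r$ with $r\ge0$. Along an orbit, $r$ does not increase. Partition $[0,\infty)$ into $O(m)$ intervals, allowing single points, on each of which the present sign determines both the rule and the next sign. The sequence is determined by the initial sign and the number of steps spent in each of these intervals. In both cases, Lemma 1(a) gives the claim. □

We next need Theorem 3.6 of Montúfar et al. (2022). It states that a map from $\mathbb R^j$ to $\mathbb R^n$ whose coordinates are maxima of at most $m$ affine functions has at most

$$\sum_{i=0}^j\binom ni(m-1)^i\tag{6}$$

linear regions. The same bound holds for minima by a change of sign.

**Lemma 3.** *Let $F_0,\dots,F_{\ell-1}$ be operators. Suppose either that $n=3$ and $\Lambda=6m$, or that $n=5$, all costs vanish and $\Lambda=40m^2$. Then $\mathbb R^n$ has a cover of size at most $(1+nm^2\ell)\Lambda^\ell$.*

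**Proof.** By Lemma 2, we may assume regularity and count strict sequences. A *region* of $F_t$ is the cell of a single strict rule. Call a hyperplane *admissible* if it is parallel to $\mathbf 1$ and, when $n=5$, contains the origin. Each $F_t$ has at most $nm^2$ hyperplanes on which two actions tie, and these are admissible. Its affine pieces map admissible hyperplanes to admissible hyperplanes.

*Step 1. A point $y$ has at most $\Lambda$ preimages under $F_t$.*

Each preimage is a vertex of $\{v:F_tv\ge y\}$, because the matrices $P_\mu$ are invertible. This full-dimensional polyhedron has at most $nm$ facets and lies in a translated simplicial cone. One further inequality makes it bounded without removing a vertex. By (5), the number of vertices is at most $6m-2$ for $n=3$, and at most $(5m-2)(5m-3)$ for $n=5$.

*Step 2. At most $\Lambda$ regions of $F_t$ meet a given admissible hyperplane $W$ in a set of dimension $n-1$.*

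All the sets involved are invariant along $\mathbf 1$, so we restrict them to $v_n=0$. Let $C$ be such a region, and let $z$ be a relative interior point of $C\cap W$. On at least one side of $W$, every sufficiently small normal displacement of $z$ lies in the interior of $C$.

For $n=3$, $W$ is now a line. Two nearby parallel lines therefore meet the interiors of all the regions in question. By (6), each line meets at most $3m-2$ interiors.

For $n=5$, $W$ is now a three-dimensional subspace and $C\cap W$ is a cone. Fix a nonzero linear form on $W$. We can choose $z$ on one of the two planes in $W$ where this form equals $\pm1$. Shifting these planes slightly to either side of $W$ gives four planes that together meet the interiors of all the regions in question. By (6), each meets at most $1+5(m-1)+10(m-1)^2\le10m^2$ interiors.

*Step 3. Splitting a sequence.*

Let $\sigma$ be strict. Let $t\le\ell$ be the largest index such that deleting all inequalities from stages before $t$ leaves $C(\sigma)$ unchanged. Then $A_tC(\sigma)$ is the entire cell $C'$ of the tail $(\sigma_t,\dots,\sigma_{\ell-1})$ for the operators $F_t,\dots,F_{\ell-1}$. For $t=\ell$, we take $C'=\mathbb R^n$.

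If $t<\ell$, maximality implies that a facet of $C'$ lies in a tie hyperplane $W$ of $F_t$. For a given $W$, there are at most $\Lambda^{\ell-t}$ such tails. To see this, choose their rules in order. The rules already chosen map $W$ to a known admissible hyperplane. The region of the next rule contains the image of the facet, which has dimension $n-1$. So Step 2 leaves at most $\Lambda$ choices.

For each tail, fix an interior point $y$ of $C'$. If $A_tC(\sigma)=C'$, then $A_t^{-1}y$ is interior to $C(\sigma)$. Thus $\sigma_0,\dots,\sigma_{t-1}$ are the unique minimizers along an orbit ending at $y$. By Step 1, there are at most $\Lambda^t$ such orbits.

Each $t<\ell$ therefore contributes at most $nm^2\Lambda^\ell$ sequences, and $t=\ell$ contributes at most $\Lambda^\ell$. □

It remains to allow costs when $n=5$. Here we use the fact that one nonexpansive operator is applied repeatedly.

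**Proposition 5.** *If $n=5$, then $\limsup_TN_T^{1/T}\le40\alpha^{-4}m^2$.*

**Proof.** Fix $\ell$ and put $H_\ell=(1+5m^2\ell)(40m^2)^\ell$. All balls below are in the maximum norm.

Consider a family of nonempty cells of length-$\ell$ sequences with no common point. The least radius of a ball meeting all of them is the value of a linear program. It is attained, and hence positive. There are finitely many such families. So there is $r>0$ such that the cells meeting any one ball of radius $r$ have a common point.

Take such a ball and a common point $\bar v$. For $t<\ell$, let $\bar F_t$ be the operator with zero costs that retains only the actions minimizing at $F^t\bar v$. Let $v$ lie in the ball. Any sequence greedy at $v$ is also greedy at $\bar v$, so the minima at $F^tv$ are attained by retained actions. In a given state, all retained actions have the same value at $F^t\bar v$. Consequently,

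$$F^{t+1}v-F^{t+1}\bar v=\bar F_t(F^tv-F^t\bar v),$$

and every minimizer on the right is a minimizer for $F$ at $F^tv$. A cover of $\mathbb R^5$ for $\bar F_0,\dots,\bar F_{\ell-1}$ is thus a cover of the ball for $F$. By Lemma 3, at most $H_\ell$ sequences are needed.

The map $F^\ell$ sends a ball of radius $r$ into another such ball. By concatenation, each ball is covered by at most $H_\ell^{\lceil h/\ell\rceil}$ sequences of length $h$. Modulo $\mathbf 1$, the cube $[0,L_T]^5$ lies in $O((1+L_T/r)^4)$ balls. Since $L_T^{1/T}\to\alpha^{-1}$, Lemma 1(a) gives

$$\limsup_TN_T^{1/T}\le\alpha^{-4}H_\ell^{1/\ell}.$$

Now let $\ell\to\infty$. □

These bounds combine to give the main result.

**Theorem 1.** *Let $\beta(2)=0$, $\beta(3)=1$, $\beta(5)=2$, and $\beta(n)=n/2$ for $n=4$ and $n\ge6$. For all $n,m\ge2$,*

$$m^{\beta(n)}\le G(n,m)\le\kappa\,(7m)^{\beta(n)},$$

*where $\kappa=\alpha^{-4}$ if $n=5$ and $\kappa=1$ otherwise. The lower bound holds even for models with zero LL costs and positive rational transition probabilities.*

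**Proof.** Proposition 4 gives $G(2,m)=1$. The other upper bounds follow from Lemmas 1 and 3 for $n=3$, from Proposition 5 for $n=5$, and from Proposition 3 for the remaining $n$.

Proposition 2, with $\eta$ rational in (2), gives $G(n,m)\ge(2m-1)^{\lfloor n/2\rfloor}$ for $n\ge3$. This settles even $n$ and $n=3,5$. For $n=2k+1\ge7$, it gives

$$G(n,m)\ge(2m-1)^k\sqrt{m-1}\ge(3/2)^k\,2^{-1/2}\,m^{n/2}\ge m^{n/2}.\qquad\square$$

We have not determined the best constants, or whether the factor $\alpha^{-4}$ is needed.

## 3. An example and approximate menus

The cost differences in Section 2.1 decay exponentially in $T$, so it is natural to ask what survives when an error is tolerated. Call a menu *$\varepsilon$-sufficient* if, for every state $i$ and every $w\in[0,1]^n$, it contains a segment whose cost is within $\varepsilon$ of $\min_dJ_d(i,w)$.

Consider three states with zero costs. Only state 1 offers a choice, and

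$$p(1,a)=(1,0,0),\quad p(1,b)=(0,\tfrac12,\tfrac12),\quad p(2)=(\tfrac12,\tfrac12,0),\quad p(3)=(\tfrac12,\tfrac14,\tfrac14).$$

Here $J_d(i,w)=E[w(i_h)]$, so $\alpha$ plays no role. For $s>0$, one undiscounted step of backward induction is

$$c\mathbf 1+s(z,0,1)\ \longmapsto\ \Big(c+\frac{sz}2\Big)\mathbf 1+\frac s4\,(\tau(z),0,1).$$

The function $g(z)=z-z^2/2$ satisfies $g(z)=z/2+g(\tau(z))/4$ on $[0,1]$. This is the identity behind the squaring network of Yarotsky (2017). With terminal cost $(z,0,1)$, the optimal value of state 2 over $\ell$ transitions is therefore

$$g(z)-4^{-\ell}g(\tau^\ell(z)),\qquad\text{where }0\le g\le\tfrac12.\tag{7}$$

The value thus approaches a parabola, while the cost of each segment is affine in $z$.

**Theorem 2.** *Let $n\ge4$, $T\ge2$ and $0<\varepsilon<1$. Every $n$-state LL model with at most two actions per state has an $\varepsilon$-sufficient menu of size at most $\min\{2^T,\lceil1/\varepsilon\rceil\}^n$. For one such model, independent of $T$ and $\varepsilon$, every $\varepsilon$-sufficient menu has size at least*

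$$\Big(\tfrac1{36}\min\{2^T,\varepsilon^{-1/2}\}\Big)^{\lfloor(n-1)/3\rfloor}.$$

**Proof.** There are at most $2^{nT}$ segments. The other upper bound is the grid argument of Hauskrecht et al. (1998). Divide $[0,1]^n$ into $\lceil1/\varepsilon\rceil^n$ equal cubes and keep an optimal segment for each centre. Each $J_d(i,\cdot)$ is 1-Lipschitz in the maximum norm, so the loss is at most $\varepsilon$.

For the lower bound, take $k=\lfloor(n-1)/3\rfloor$ copies of the example. Add a cost-free initial state that moves to state 2 of a uniformly chosen copy, and make any remaining states absorbing. Give copy $j$ the continuation cost $(z_j,0,1)$, where $z\in[0,1]^k$. Put $\bar g(z)=k^{-1}\sum_jg(z_j)$. By (7) with $\ell=T-2$, the optimal value $V(z)$ of the initial state satisfies

$$\bar g(z)-8\cdot4^{-T}\le V(z)\le\bar g(z).$$

The cost of a segment is affine in $z$ and is everywhere at least $V$. If it is within $\varepsilon$ of $V$ at both $z$ and $z'$, evaluation at their midpoint gives

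$$\frac{\|z-z'\|_2^2}{8k}=\bar g\Big(\frac{z+z'}2\Big)-\frac{\bar g(z)+\bar g(z')}2\le\varepsilon+8\cdot4^{-T}.$$

Let $\omega=\max\{\varepsilon,4^{-T}\}$. The points served by one segment thus lie in a Euclidean ball of radius $\sqrt{72k\omega}$. A ball of radius $r$ in $\mathbb R^k$ has volume at most $(2\pi er^2/k)^{k/2}$, which here is less than $(36\sqrt\omega)^k$. These balls must cover $[0,1]^k$, and the bound follows. □

For two actions, $n\ge4$, $T\ge6$ and $\varepsilon\le2^{-12}$, the logarithm of the worst-case size of a smallest $\varepsilon$-sufficient menu is therefore $\Theta(n\min\{T,\log(1/\varepsilon)\})$, with absolute constants. Exponential growth in the period persists until $T$ is of order $\log(1/\varepsilon)$, and no longer.
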